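\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\enc}{\mathtt{enc}}
\newcommand{\hcs}{\mathtt{HybridSketch}}
\newcommand{\secsum}{\mathtt{SecSum}}
\newcommand{\Xlin}{X_{\mathrm{lin}}}
\newcommand{\Xpub}{X_{\mathrm{pub}}}

\title{The Optimal Cost of Privacy in Multi-Round Federated\\ Frequency Estimation: Public versus Secret Hashes}
\author{Claude}
\date{Autonomous unpublished manuscript}

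\begin{document}
\maketitle

\begin{abstract}
In multi-round \emph{federated frequency estimation}, a server estimates item counts from one secure sum in each of $M$ rounds. The hybrid sketch of Wu, Zhu, Kairouz and Braverman has width $W$ and attains an error $T$ given by a tail norm of the instance. Their mechanism for central differential privacy adds a further error of order $\sqrt M/\eps$, and they asked for the best trade-off between the two. We determine it, up to polylogarithmic factors, for non-interactive protocols with $\tO(W)$ bits per client. If the hash functions are secret, the optimal error is $T+1/\eps$. If they are public and $W\ge1/\eps$, it is
\[
T+1/\eps+\min\big\{(T\sqrt M/\eps)^{1/2},\ T^{4/5}\eps^{-2/5}\big\}.
\]
For public linear sketches, the last expression in the minimum becomes $(T/\eps)^{2/3}$. So the factor $\sqrt M$ is avoidable, but with public hashes the costs of compression and privacy do not simply add. Our protocols do not need to know $T$. The main lower bound holds for arbitrary randomized encoders over arbitrary finite abelian groups. It rests on a structure theorem: on a suitable input distribution, any secure sum behaves like a low-rank real linear sketch together with a small sample of the clients.
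\end{abstract}

\section{Introduction}

Federated frequency estimation (FFE) asks a server to estimate how often each item of a large domain $[d]$ occurs in a population of clients. The server sees only sums of messages, computed by secure summation ($\secsum$) \citep{bonawitz}. One run of $\secsum$ accommodates a limited number of devices, so the population is processed in $M$ rounds of $n$ clients. We measure the $\ell_\infty$-error of the estimated \emph{counts}. Dividing by $N=Mn$ gives the error of the frequencies.

For a single round, count sketch \citep{charikar} has nearly optimal worst-case communication \citep{chen22}, and differential privacy (DP) adds only $\tO(1/\eps)$ to its error \citep{pagh,zhao}. For many rounds, Gasc\'on et al.\ \citep{gascon} determined the worst-case communication without privacy. Wu et al.\ \citep{wu} introduced $\hcs$, whose error $T$ adapts to the tail of the instance. They made it centrally private by perturbing the sketch of every round, which gives error
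\begin{equation}\label{eq:old}
O(T)+\tO(\sqrt M/\eps).
\end{equation}
A server holding the raw data would pay only $\tO(1/\eps)$. Wu et al.\ conjectured that their mechanism can be improved, and asked whether other sketches give a better trade-off between the two terms of \eqref{eq:old}.

The natural guess is $T+1/\eps$, since in related problems the more stringent of the privacy and communication constraints determines the error \citep{trilemma,chen23}. We show that this guess is correct when the hash functions are hidden from whoever reads the output. It is false when they are public. The public case matters because the hash functions are sent to every client, so one participating device suffices to learn them.

\paragraph{Contributions.} Table \ref{tab} summarizes our answers to the two questions.
\begin{enumerate}[leftmargin=*]
\item We give a new private decoder for $\hcs$. It leaves the messages unchanged, and its error has no polynomial growth in $M$ once $M$ is large. We prove that it is optimal among all linear sketches with public hashes.
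\item We show that two changes to the messages each give a polynomial improvement. The first lets clients subsample themselves with private coins. The second keeps the hashes secret and attains $O(T)+\tO(1/\eps)$.
\item We prove matching lower bounds. With public hashes, no non-interactive $\secsum$ protocol with $\tO(W)$ bits attains $\tO(T+1/\eps)$ in general, whatever its group, encoders and decoder.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{llc}
\toprule
Protocols & Optimal error & $T=1/\eps$, $M\ge\eps^{-4/3}$\\
\midrule
Public hashes, linear sketch & $T+1/\eps+\min\{(T\sqrt M/\eps)^{1/2},\,(T/\eps)^{2/3}\}$ & $\eps^{-4/3}$\\
Public hashes, any encoder & $T+1/\eps+\min\{(T\sqrt M/\eps)^{1/2},\,T^{4/5}\eps^{-2/5}\}$ & $\eps^{-6/5}$\\
Secret hashes & $T+1/\eps$ & $\eps^{-1}$\\
\bottomrule
\end{tabular}
\caption{Optimal error with $\tO(W)$ bits per client, up to polylogarithmic factors. The upper bound in the second row assumes $W\ge1/\eps$. The lower bounds assume $\delta\le\eps^2/100$ and that $n,d$ are at least a fixed polynomial in $W,T,1/\eps$.}
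\label{tab}
\end{table}

It is known that hidden randomness can help privacy. This was shown for Gaussian projections \citep{blocki}, and for compression chosen independently by each client \citep{chen23}. Das and Dasgupta \citep{das} lower bound the noise needed to release a public regression sketch, and reduce it by hiding the sketch. Our lower bound must also cover servers that release only the final estimate, and clients that hide randomness of their own. We credit the sources of our techniques where they are used. Proofs omitted from the main text are in the appendices.

\section{The Optimal Error of Private Multi-Round FFE}\label{sec:main}

\textbf{Multi-Round FFE.} Client $t\in[n]$ of round $m\in[M]$ holds an item of $[d]$. Let $u^{(m)}\in\Zbb^d$ be the count vector of round $m$. The target is $u=\sum_mu^{(m)}$. Following \citep{wu}, define the heterogeneity vector and, for a width $2\le W\le d$, the \emph{hardness} of the dataset:
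\[
U_j:=\Big(\sum_{m=1}^M\big(u_j^{(m)}\big)^2\Big)^{1/2},\qquad T:=\Big(\frac1W\sum_{i>W}(U_i^*)^2\Big)^{1/2},
\]
where $U^*$ is $U$ sorted in non-increasing order. The $W$ items with the largest $U_j$ form the \emph{head}. We will use
\begin{equation}\label{eq:count}
U_j^2\ge\max\{u_j,\ u_j^2/M\},\qquad \#\{j:U_j^2>y\}\le W+WT^2/y\quad(y>0).
\end{equation}

\textbf{Protocols.} A \emph{$B$-bit protocol} draws shared randomness $R$, which we call the hashes. For each round it uses an abelian group $G_m$ with $|G_m|\le2^B$. Client $(m,t)$ holding $x$ sends $\enc_{m,t}(x;R,\omega_{m,t})\in G_m$, where the $\omega_{m,t}$ are independent private coins. The server sees $R$ and the sum $Y_m$ of each round. Using coins of its own, it outputs $\hat u$, with error $\|\hat u-u\|_\infty$. As in \citep{wu}, the encoders do not depend on earlier sums.

A protocol is \emph{symmetric} if its encoders do not depend on $t$. It is a \emph{linear sketch} if it is symmetric and the clients use no private coins. The shared, fresh and hybrid sketches of \citep{wu} are linear sketches.

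\begin{definition}[Privacy]
Two laws $P,P'$ are $(\eps,\delta)$-\emph{close} if $P(S)\le e^\eps P'(S)+\delta$ and $P'(S)\le e^\eps P(S)+\delta$ for all events $S$. A random output is $(\eps,\delta)$-DP if its laws are $(\eps,\delta)$-close on any two datasets that differ in the item of one client. A protocol is $(\eps,\delta)$-private with \emph{secret hashes} if $\hat u$ is $(\eps,\delta)$-DP, and with \emph{public hashes} if $(R,\hat u)$ is.
\end{definition}

Our public-hash protocols, like that of \citep{wu}, are in fact private for every fixed value of $R$.

\textbf{Results.} Throughout, $\eps\in(0,1)$, and $C$ denotes a sufficiently large absolute constant that may differ between occurrences. For $\delta,p\in(0,0.1)$ let $\iota:=\log(dN/(\eps\delta p))$. The notation $\tO$ hides powers of $\iota$. Define
\[
\Xlin(T):=\min\big\{(T\sqrt M/\eps)^{1/2},\,(T/\eps)^{2/3}\big\},\qquad
\Xpub(T):=\min\big\{(T\sqrt M/\eps)^{1/2},\,T^{4/5}\eps^{-2/5}\big\}.
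\]

\begin{theorem}[Instance-specific upper bounds]\label{thm:upper}
The following $(\eps,\delta)$-private symmetric protocols exist. Each error bound holds on every dataset with probability at least $1-p$. The hardness $T$ of the dataset is not given to the protocol.
\begin{enumerate}[label=(\alph*),nosep]
\item A linear sketch with public hashes, $\tO(W)$ bits and error $\tO(T+1/\eps+\Xlin(T))$.
\item A protocol with public hashes, $\tO(W+1/\eps)$ bits and error $\tO(T+1/\eps+\Xpub(T))$.
\item A linear sketch with secret hashes, $\tO(W)$ bits and error $O(T)+\tO(1/\eps)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $T>0$, let $B\ge1$ be an integer, and put $Q:=WT^2$ and $\tau:=T\sqrt{W/B}$. Assume $\delta\le\eps^2/100$ and $n,d\ge Q+1/\eps+1$. Suppose that an $(\eps,\delta)$-private $B$-bit protocol has error at most $\alpha$ with probability at least $0.95$ on every dataset of hardness at most $T$.
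\begin{enumerate}[label=(\alph*),nosep]
\item If it is a linear sketch with public hashes, then $\alpha\ge\Xlin(\tau)/(C\log^{16}(2+Q))$.
\item If it has public hashes, and either it is symmetric or $n\ge CQ^8$, then $\alpha\ge\Xpub(\tau)/(C\log^{16}(2+Q))$.
\item In all cases, including secret hashes, $\alpha\ge(\tau+1/\eps)/C$.
\end{enumerate}
\end{theorem}

When $B=\tO(W)$ we have $T=\tO(\tau)$, so the two theorems give Table \ref{tab}. For large $M$, the term $\Xpub$ dominates when $\eps^{-3/4}\ll T\ll\eps^{-2}$. For constant $\eps$, all three rates are $\tO(T+1)$.

\textbf{Comparison with Batching.} Wu et al.\ suggested merging the rounds into $M_1$ batches. This increases the hardness by a factor of at most about $\sqrt{M/M_1}$ and lowers the privacy term of \eqref{eq:old} to $\sqrt{M_1}/\eps$. If $T$ is known, tuning $M_1$ gives the term $(T\sqrt M/\eps)^{1/2}$. Our results show that this rate is optimal among public-hash protocols for $M\le(T^3\eps)^{2/5}$. Beyond that point the optimal rate stops growing with $M$.

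\section{Private Sketch Methods}\label{sec:upper}

All three protocols first obtain a private \emph{guess} of $u$ that is accurate on most items. They then use $\hcs$ to correct the remaining items.

\textbf{Hybrid Sketch.} Take an odd number $L=\Theta(\iota)$ of rows with $L\ge C\iota$. Draw independent uniformly random maps $h_\ell:[d]\to[40W]$ and $\sigma_\ell^{(m)}:[d]\to\{\pm1\}$. In row $\ell$, a client of round $m$ holding $x$ adds $\sigma_\ell^{(m)}(x)$ to position $h_\ell(x)$, modulo $2n+1$. From the sums, the server computes the estimator of \citep{wu}:
\begin{equation}\label{eq:hybrid}
\tilde u_j:=\operatorname*{median}_{\ell\in[L]}\ \sum_{m}\ \sum_{i:\,h_\ell(i)=h_\ell(j)}\sigma^{(m)}_\ell(j)\,\sigma^{(m)}_\ell(i)\,u_i^{(m)}.
\end{equation}
We call each set $h_\ell^{-1}(b)$ a \emph{bucket}.

\textbf{Private Correction.} One client affects $\tilde u$ on at most $2L$ buckets, but a bucket may contain very many items. We therefore subtract the guess and apply the coordinatewise map $\mathrm{soft}_t(y):=\mathrm{sign}(y)(|y|-t)_+$. The threshold is chosen privately so that few items survive in each bucket, in the spirit of propose-test-release \citep{dworklei}. Algorithm \ref{alg} accepts one guess for each scale in $\Ecal:=\{2^i/\eps:0\le i\le\lceil\log_2N\rceil\}$.

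\begin{algorithm}[h]
\caption{\textsc{Private Correction with Hybrid Sketch}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Guesses $v^E\in\Rbb^d$ for $E\in\Ecal$.
\STATE Compute $\tilde u$ by \eqref{eq:hybrid}, with hashes independent of the guesses. Set $\beta=4|\Ecal|/\eps$.
\FOR{$E\in\Ecal$}
\STATE Set $\kappa_E=\lceil C\iota(\eps E)^2\rceil$ and $\nu_E=C\sqrt{L\kappa_E\iota}/\eps$.
\STATE Let $\Theta_E$ be the least $t\ge0$ such that every bucket has at most $\kappa_E$ items $j$ with $|\tilde u_j-v_j^E|>t$.
\STATE Set $t_E=(\Theta_E+\Lap(\beta)+C\iota\beta)_+$.
\ENDFOR
\STATE Choose $E$ minimizing $t_E+\sqrt\iota\,\nu_E$.
\RETURN $\hat u=v^E+\mathrm{soft}_{t_E}(\tilde u-v^E)+\Ncal(0,\nu_E^2\Id)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Private correction]\label{lem:correct}
For any fixed guesses and hashes, Algorithm \ref{alg} is $(\eps,\delta)$-DP. Suppose that for some $E\in\Ecal$ and $\Delta\ge0$, at most $2W(\eps E)^2$ items have $|v_j^E-u_j|>\Delta$. Then the error is $O(T+\Delta)+\tO(E)$ with probability at least $1-p$.
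\end{lemma}

\textbf{A Guess from Private Sampling.} Subsampling clients and listing their items was used without privacy in \citep{gascon}. We choose a sampling rate privately for each round, and discard the rounds whose rate is too small.

Let $K=\lceil C(W+\iota^2/\eps)\rceil$ and $\mathcal Q=\{2^{-i}:0\le i\le\lceil\log_2n\rceil\}$. For each $q\in\mathcal Q$, a client joins a \emph{pilot} sample and a \emph{main} sample independently, each with probability $q$. The count vector $y$ of each sample is sent through a fixed linear sketch of $\tO(K)$ bits. This sketch determines $\min\{\|y\|_0,K+1\}$, and determines $y$ when $\|y\|_0\le K$ (Appendix \ref{app:sample}).

The server adds $\Lap(2|\mathcal Q|/\eps)$ noise to each capped pilot support size. Let $q_m$ be the largest rate whose noisy value in round $m$ is at most $K/4$, or the smallest rate if there is none. Let $y^{(m)}$ be the main sample at that rate, replaced by $0$ if its support exceeds $K$. The guesses are
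\begin{equation}\label{eq:sample}
v^E:=\sum_{m:\,1/q_m\le E}y^{(m)}/q_m+\Ncal(0,C\iota E^2\Id),\qquad E\in\Ecal,
\end{equation}
with independent noise for each $E$.

\begin{lemma}[Sampling guess]\label{lem:sample}
The family \eqref{eq:sample} is $(\eps,\delta)$-DP, uses no shared randomness, and costs $\tO(W+1/\eps)$ bits. If $E\in\Ecal$ and $E\ge\Xpub(T)$, then with probability at least $1-p$, all but $2W(\eps E)^2$ items satisfy $|v_j^E-u_j|=O(\iota E)$.
\end{lemma}

\textbf{A Guess from Secret Hashes.} Run a separate hybrid sketch in which the signs are replaced by secret standard Gaussians. Fix a bucket $J$, and let $g^{(m)}\in\Rbb^J$ be its Gaussians in round $m$. The server learns $y_m=\langle g^{(m)},u_J^{(m)}\rangle$ for each $m$. With $\beta'=C\iota^2/\eps$, it computes
\begin{equation}\label{eq:secret}
S:=2\|y\|_2+\Lap(\beta')+C\iota\beta',\qquad
v_J:=\sum_my_mg^{(m)}+\Ncal\big(0,(S^2-\|y\|_2^2)_+\Id\big).
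\end{equation}
The sketch already supplies noise of variance about $\|y\|_2^2$, and the server tops it up to $S^2$. This removes almost all dependence of the covariance on the data. The guess $v_j$ is the median of the $L$ values obtained for item $j$.

\begin{lemma}[Secret guess]\label{lem:secret}
With suitably rounded messages, $v$ is $(\eps,\delta)$-DP with secret hashes and costs $\tO(W)$ bits. With probability at least $1-p$, all but $2W$ items satisfy $|v_j-u_j|=O(T)+\tO(1/\eps)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For (a), let all guesses be zero. Let $E$ be the least scale with $E\ge\Xlin(T)$, which exists because $T\le N$. By \eqref{eq:count},
\[
\#\{j:u_j>E\}\le W+W\min\{T^2M/E^2,\ T^2/E\}\le2W(\eps E)^2.
\]
Apply Lemma \ref{lem:correct} with $\Delta=E$. For (b), use Lemma \ref{lem:sample} and the least scale $E\ge\Xpub(T)$. For (c), use the guess of Lemma \ref{lem:secret} at every scale, and apply Lemma \ref{lem:correct} at the smallest scale. In (b) and (c), run both stages with $(\eps/2,\delta/2,p/2)$ and compose.
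\end{proof}

\section{Lower Bounds for Secure Summation Protocols}\label{sec:lower}

The intuition for Theorem \ref{thm:lower} comes from real linear sketches. An unbiased linear estimate of $k$ counts from $B$ measurements has $\ell_2$-sensitivity at least $\sqrt{k/B}$, and averaging over rounds does not reduce this. A general protocol differs in two ways: it uses modular arithmetic, and its clients use private coins. We construct inputs on which neither helps much.

\textbf{A Planted Round.} Fix positive integers $k,\lambda,n_0,s$, put $A:=2s^2$, and assume $n\ge A(k\lambda+2n_0)$ and $d>k$. Draw distinct uniformly random \emph{candidates} $i_1,\dots,i_k\in\{2,\dots,d\}$ and independent $\theta,z\sim\Ncal(0,\Id_k)$. Draw $\gamma\in\Zbb^k$ from the discrete Gaussian
\begin{equation}\label{eq:dg}
\Pr\{\gamma\mid c\}\propto\exp(-\pi\|\gamma-c\|_2^2/s^2),\qquad c:=s^2\mathbf 1+s(\theta+z),
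\end{equation}
and clip its entries to $[0,A]$ to obtain $\bar\gamma$. For each $j$, give item $i_j$ to $\lambda\bar\gamma_j$ clients. Give independent uniform items of $\{2,\dots,d\}$ to $An_0$ \emph{background} clients. All other clients hold item $1$.

\begin{theorem}[Structure of a secure sum]\label{thm:structure}
Fix any randomized encoder, used by all clients, into an abelian group of order at most $2^B$. Let $Y$ be the sum of the messages in a planted round. Suppose $Q\ge\max\{k,B,2\}$ and $s\ge C\log^2Q$. There are side information $\Xi$ and an orthogonal projection $\Pi=\Pi(\Xi)$ on $\Rbb^k$ of rank at most $B$ such that, in nats,
\[
I(z;Y\mid\Pi z,\theta,\Xi)\le\frac{2A\lambda kB}{n_0}+\frac1{Q^2}.
\]
Here $\Xi$ consists of the candidates and of simulated messages that are independent of everything else given the candidates. For a deterministic encoder, the first term can be omitted.
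\end{theorem}

Up to logarithmic factors, the first term is the expected number of planted clients in a uniform sample of $B$ of the planted and background clients. So beyond $B$ linear measurements, the sum reveals about as much as such a sample would.

The proof removes the private coins using the entropy inequality of Kaimanovich and Vershik \citep{kv}. It removes the modular arithmetic using lattice smoothing \citep{mr}. Reductions to modular linear sketches appear in streaming \citep{lnw,hly}, and Gribelyuk et al.\ \citep{lifting} use smoothing to pass between integer and real sketches. We can afford only a polylogarithmic $s$, because the smoothing noise consists of clients and adds to the hardness. The reverse Minkowski theorem \citep{rsd} provides this.

\textbf{From Structure to Privacy.} We plant the same candidates and the same $\theta$ in $M'$ rounds, with independent vectors $z_m$. An accurate output reveals much of $\theta$. On the other hand, the view $Z$ of an observer satisfies $\Ex[\theta\mid Z]=\sum_m\Ex[z_m\mid Z]$, a Gaussian form of the fingerprinting identity \citep{buv,dssuv}. Privacy bounds the norm of each summand. Theorem \ref{thm:structure} confines the summand, up to a small remainder, to a $B$-dimensional subspace that is independent of $\theta$. This gains a factor $\sqrt{k/B}$ over the usual fingerprinting bound. The argument needs public hashes because the observer must know the subspaces.

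The exponents arise as follows, ignoring logarithms. The hardness constraint allows $k=Q/(M'\lambda^2)$ and $n_0=Q/M'$. An error of $E=M'\lambda$ is then impossible provided
\[
\eps E\ll\sqrt{k/B}=\tau\sqrt{M'}/E\qquad\text{and}\qquad E\ll n_0/B=\tau^2/M'.
\]
The second condition says that sampling misses most candidates. The two conditions meet at $M'=(\tau^3\eps)^{2/5}$ and $E=\tau^{4/5}\eps^{-2/5}$. For linear sketches, the second condition is replaced by $\lambda\ge1$, which gives $E=(\tau/\eps)^{2/3}$. Appendix \ref{app:lower} contains the full proof.

\section{Concluding Remarks}

We have determined how the instance-specific error of multi-round sketching combines with central privacy. The two costs add when the hashes are secret. With public hashes there is a third term, which private sampling reduces but cannot remove.

The separations between the three models require $\eps=o(1)$, and we have not optimized the logarithmic factors. Two cases remain open: whether the additive $\tO(1/\eps)$ bits in Theorem \ref{thm:upper}(b) are needed, and whether encoders that adapt to earlier rounds can beat Theorem \ref{thm:lower}.

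\begin{thebibliography}{99}\small
\bibitem{blocki} J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson--Lindenstrauss transform itself preserves differential privacy. FOCS 2012.
\bibitem{bonawitz} K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS 2017.
\bibitem{buv} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
\bibitem{charikar} M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.
\bibitem{trilemma} W.-N. Chen, P. Kairouz, A. \"Ozg\"ur. Breaking the communication-privacy-accuracy trilemma. NeurIPS 2020.
\bibitem{chen22} W.-N. Chen, A. \"Ozg\"ur, G. Cormode, A. Bharadwaj. The communication cost of security and privacy in federated frequency estimation. arXiv:2211.10041.
\bibitem{chen23} W.-N. Chen, D. Song, A. \"Ozg\"ur, P. Kairouz. Privacy amplification via compression: achieving the optimal privacy-accuracy-communication trade-off in distributed mean estimation. arXiv:2304.01541.
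\bibitem{das} S. Das, A. Dasgupta. Private sparse sketches for linear regression. arXiv:2511.07365.
\bibitem{dworklei} C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.
\bibitem{dworkroth} C. Dwork, A. Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
\bibitem{dssuv} C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
\bibitem{ganguly} S. Ganguly, A. Majumder. Deterministic $k$-set structure. PODS 2006.
\bibitem{gascon} A. Gasc\'on, P. Kairouz, Z. Sun, A. T. Suresh. Federated heavy hitter recovery under linear sketching. arXiv:2307.13347.
\bibitem{lifting} E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, S. Zhou. Lifting linear sketches: optimal bounds and adversarial robustness. arXiv:2503.19629.
\bibitem{hly} K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. arXiv:1809.09063.
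\bibitem{klnrs} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? FOCS 2008.
\bibitem{kv} V. Kaimanovich, A. Vershik. Random walks on discrete groups: boundary and entropy. \emph{Annals of Probability}, 1983.
\bibitem{lnw} Y. Li, H. L. Nguyen, D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.
\bibitem{mr} D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM Journal on Computing}, 2007.
\bibitem{pagh} R. Pagh, M. Thorup. Improved utility analysis of private CountSketch. arXiv:2205.08397.
\bibitem{rsd} O. Regev, N. Stephens-Davidowitz. A reverse Minkowski theorem. \emph{Annals of Mathematics}, 2024. arXiv:1611.05979.
\bibitem{wu} J. Wu, W. Zhu, P. Kairouz, V. Braverman. Private federated frequency estimation: adapting to the hardness of the instance. NeurIPS 2023. arXiv:2306.09396.
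\bibitem{zhao} F. Zhao, D. Qiao, R. Redberg, D. Agrawal, A. El Abbadi, Y.-X. Wang. Differentially private linear sketches: efficient implementations and applications. arXiv:2205.09873.
\end{thebibliography}

\appendix
\section{Missing Proofs for Section \ref{sec:upper}}

We use the Laplace and Gaussian mechanisms, basic composition and group privacy \citep{dworkroth}. We also use three direct consequences of the definition of closeness.
\begin{itemize}[nosep]
\item It is preserved by mixing with common weights.
\item Changing both laws by $\eta$ in total variation adds at most $4\eta$ to $\delta$.
\item Suppose a first output is $(\eps_1,0)$-DP. Suppose that for each neighboring pair, the conditional laws of a second output are $(\eps_2,\delta_2)$-close, except on first outputs of probability at most $\delta_1$ under either dataset. Then the pair of outputs is $(\eps_1+\eps_2,\delta_1+\delta_2)$-DP.
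\end{itemize}

\subsection{Proof of Lemma \ref{lem:correct}}

\paragraph{Privacy.} Change one item from $i$ to $i'$. Each row estimate in \eqref{eq:hybrid} changes by at most $2$, and so does each median. Moreover, $\tilde u_j$ is unchanged unless $j$ lies in one of the at most $2L$ buckets containing $i$ or $i'$.

It follows that each $\Theta_E$ changes by at most $2$, so $(t_E)_E$ is $(\eps/2,0)$-DP. With probability at least $1-\delta/2$ we have $t_E\ge\Theta_E+2$ for all $E$. For such thresholds, $\mathrm{soft}_{t_E}(\tilde u-v^E)$ has at most $\kappa_E$ nonzero entries in each bucket, on both datasets. The two vectors therefore differ in at most $4L\kappa_E$ entries, by at most $2$ in each. Their distance is at most $4\sqrt{L\kappa_E}$, so the Gaussian noise makes the final outputs $(\eps/2,\delta/2)$-close.

\paragraph{Accuracy.} We first recall the argument of \citep{wu} for $\tilde u$. In a given row, $j$ collides with a head item other than itself with probability at most $1/40$. The contribution of the other non-head items has mean zero and variance at most $T^2/40$. So the row error is at most $T$ with probability at least $0.95$. Chernoff and union bounds give $\|\tilde u-u\|_\infty\le T$ with probability at least $1-p/4$.

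The exceptional items do not depend on the hashes, and a bucket contains at most $(\eps E)^2/20$ of them in expectation. With probability at least $1-p/4$, no bucket contains more than $\kappa_E$. Then $\Theta_E\le T+\Delta$, and with probability at least $1-p/4$,
\[
t_E+\sqrt\iota\,\nu_E\le T+\Delta+\tO(E).
\]
The chosen scale $E'$ has a value at least as small. Finally, $\|\hat u-\tilde u\|_\infty\le t_{E'}+O(\sqrt\iota\,\nu_{E'})$ with probability at least $1-p/4$. \qed

\subsection{Proof of Lemma \ref{lem:sample}}\label{app:sample}

\paragraph{The listing sketch.} Deterministic sketches of this kind are known \citep{ganguly}. We give a short construction. A random map $[d]\to[8K]$ takes at most $K$ values on a given $2K$-set with probability at most $\binom{8K}{K}8^{-2K}\le e^{-K}$. By a union bound, there exist $\lceil3\log d\rceil$ maps such that every $2K$-set receives more than $K$ values under one of them. Fix these maps and a prime $P$ with $\max\{n,d\}<P\le2\max\{n,d\}$.

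The sketch of a count vector $y$ consists of its bucket totals under these maps and the power sums $\sum_jy_jj^i$ for $0\le i<4K$, all modulo $P$. If some map has more than $K$ nonempty buckets, then $\|y\|_0>K$. Otherwise $\|y\|_0<2K$, and the power sums determine $y$, because any $4K$ Vandermonde columns are independent. Each client sends $2|\mathcal Q|$ such sketches.

\paragraph{The chosen rates.} Let $\mu_m(q)$ be the expected support size of a rate-$q$ sample of round $m$. The support size is a sum of independent indicators. So on any dataset, except with probability $\min\{\delta,p\}/100$, all Laplace variables are at most $K/16$ in absolute value and the following hold for all $m,q$:
\begin{itemize}[nosep]
\item if $\mu_m(q)\le K/16$, the pilot support is at most $K/8$, so $q$ passes the test;
\item if $\mu_m(q)>K/2$, the pilot support is at least $3K/8$, so $q$ fails the test;
\item if $\mu_m(q)\le K/2$, the main support is at most $K$.
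\end{itemize}
The smallest rate has $\mu_m(q)\le1$ and passes. Hence on this event no main sample is replaced by $0$. It therefore suffices to analyze the ideal procedure that never replaces a sample.

Let $n_m$ be the number of clients of round $m$ with non-head items. Then $\mu_m(q)\le W+qn_m$, so every $q\le W/n_m$ passes. If $q_m<1$, then $2q_m$ failed, and so $1/q_m\le2n_m/W$. Since $u_j\le U_j^2$, on the same event
\begin{equation}\label{eq:rates}
\sum_{m:\,q_m<1}1/q_m\le2T^2.
\end{equation}

\paragraph{Privacy.} For fixed pilot coins, one client changes $|\mathcal Q|$ support sizes by at most $1$ each. So $(q_m)_m$ is $(\eps/2,0)$-DP. Condition on these rates and on the main coins of all other clients. Let $q$ be the rate of the changed client's round. If the client holds $i$, the law of $(v^E/E)_E$ is $(1-q)P_0+qP_i$. Here $P_0,P_i,P_{i'}$ are Gaussians with covariance $C\iota\Id$ whose means are at distance at most
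\[
\Big(2\sum_{E\in\Ecal,\ E\ge1/q}(qE)^{-2}\Big)^{1/2}\le2\min\{1,\eps/q\}.
\]
They are therefore pairwise $(\eps_0,\delta/10)$-close, with $\eps_0=\min\{1,\eps/q\}/4$. We apply the usual amplification argument \citep{klnrs}. For every event $S$,
\[
P_i(S)-P_{i'}(S)\le(e^{\eps_0}-1)\min\{P_0(S),P_{i'}(S)\}+\delta/10,
\]
and the minimum is at most $(1-q)P_0(S)+qP_{i'}(S)$. Since $q(e^{\eps_0}-1)\le\eps/2$, the two mixtures are $(\eps/2,\delta/10)$-close. This proves privacy.

\paragraph{Accuracy.} Condition on rates satisfying \eqref{eq:rates}. They are independent of the main coins. Call $j$ \emph{light} if $U_j^2\le E^2/M$ or $U_j^2T^2\le E^3$. By \eqref{eq:count} and $E\ge\Xpub(T)$, the number of other items is at most
\[
W+W\min\{T^2M/E^2,\ T^4/E^3\}\le2W(\eps E)^2.
\]
Consider coordinate $j$ of the sum in \eqref{eq:sample}, for a light item $j$. If $U_j^2\le E^2/M$, then $u_j\le E$, so the bias is at most $E$ and the variance is at most $E^2$.

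Suppose instead that $U_j^2T^2\le E^3$. By \eqref{eq:rates}, at most $2T^2/E$ rounds are discarded. By Cauchy--Schwarz, the bias is at most $U_j\sqrt{2T^2/E}\le\sqrt2E$, and the variance is at most
\[
\sum_{m:\,1<1/q_m\le E}u_j^{(m)}/q_m\le U_j\sqrt{E\cdot2T^2}\le\sqrt2E^2.
\]
Each client contributes an independent term in $[0,E]$. Bernstein's inequality, the Gaussian tail bound and a union bound give error $O(\iota E)$ on all light items. \qed

\subsection{Proof of Lemma \ref{lem:secret}}

We first analyze exact real messages.

\paragraph{Privacy.} Fix the location hashes. The outputs of different buckets are then independent, and one client affects at most $2L$ of them. So it suffices to show that each $v_J$ is $(\eps',3\delta')$-DP, where $\eps'=\eps/(2L)$ and $\delta'=\delta/(12L)$.

Write $w_m=u_J^{(m)}$ and $\zeta_m=\langle g^{(m)},w_m\rangle/\|w_m\|_2$. If $w_m=0$, let $\zeta_m$ be an auxiliary standard Gaussian. On every dataset, the $\zeta_m$ are independent standard Gaussians. We may therefore compare two neighboring datasets at the same value of $\zeta$. Except with probability $\delta'$, we have $\max_m\zeta_m^2=O(\iota)$. Fix such a $\zeta$, and let primes denote the neighboring dataset.

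Now $y_m=\zeta_m\|w_m\|_2$, so $\|y\|_2$ has sensitivity $O(\sqrt\iota)$ and $S$ is $(\eps'/2,0)$-DP. Except with probability $\delta'$,
\[
S\ge2\max\{\|y\|_2,\|y'\|_2\}+\iota\beta'.
\]
Fix such an $S$. The component of $g^{(m)}$ orthogonal to $w_m$ is still standard Gaussian. Hence $y_mg^{(m)}$ is Gaussian with mean $\zeta_m^2w_m$ and covariance $y_m^2\Id-\zeta_m^2w_mw_m^\top$. By \eqref{eq:secret},
\[
v_J\sim\Ncal\Big(\sum_m\zeta_m^2w_m,\ S^2\Id-D\Big),\qquad D:=\sum_m\zeta_m^2w_mw_m^\top\preceq\|y\|_2^2\Id\preceq\frac{S^2}4\Id.
\]
Only one $w_m$ changes, by at most $\sqrt2$ in norm. So the mean changes by $O(\iota)$, and
\[
\|D-D'\|_F\le\sqrt2\,\zeta_m^2(\|w_m\|_2+\|w'_m\|_2)\le\sqrt2\,|\zeta_m|S.
\]
The two laws of $v_J/S$ thus have covariances between $\frac34\Id$ and $\Id$. Their means, and their covariances in Frobenius norm, differ by at most $\eta=O(\iota/S)=O(1/\beta')$.

Under either law, the log-likelihood ratio is a quadratic polynomial in a standard Gaussian vector. Its mean is $O(\eta^2)$, its linear part has norm $O(\eta)$, and its quadratic part has Frobenius norm $O(\eta)$. By the Gaussian and Hanson--Wright tail bounds, it is $O(\eta\iota)\le\eps'/2$ except with probability $\delta'$. This proves the claim.

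\paragraph{Accuracy.} All but $2W$ items have $U_j\le T$. Fix such an item and a row. With probability at least $0.95$, its bucket $J$ contains no other head item and the remaining items have $\sum_{i\in J\setminus\{j\}}U_i^2\le T^2$. Given such a bucket, $\sum_my_mg_j^{(m)}$ has mean $u_j$ and variance $U_j^2+\sum_{i\in J}U_i^2\le3T^2$. Also $\Ex S^2=O(T^2+(\iota\beta')^2)$. By Chebyshev's inequality, the row error is $O(T+\iota\beta')$ with probability at least $0.9$. The median meets this bound for all such items with probability at least $1-p/2$.

\paragraph{Rounding.} Clients clip the Gaussians to $[-C\iota,C\iota]$, round them to multiples of $2^{-C\iota}$, and sum modulo an integer large enough to avoid overflow. This takes $O(\iota)$ bits per entry. Except with probability $\min\{\delta,p\}/200$, nothing is clipped and $S\ge2\|y\|_2+2$ in every bucket.

In that case each $y_m$ changes by at most $n2^{-C\iota}$. Given the Gaussians, this changes the center of $S$, and the mean and variance of $v_J$, by at most $\mathrm{poly}(N,d,\iota)2^{-C\iota}$. The Laplace scale and the Gaussian variance are at least $1$. So for large $C$ the output law changes by at most $\min\{\delta,p\}/100$ in total variation, and both guarantees hold. \qed

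\section{Missing Proofs for Section \ref{sec:lower}}\label{app:lower}

\subsection{A Smoothing Lemma}

\begin{proposition}[Reverse Minkowski theorem \citep{rsd}]\label{prop:rm}
Let $\Lambda$ be a lattice of rank at most $k$ all of whose sublattices have determinant at least $1$. Then $\sum_{y\in\Lambda\setminus\{0\}}e^{-\pi t^2\|y\|_2^2}\le1/2$ for $t=C\log(2k)$.
\end{proposition}

For $g\in G^k$ and $\gamma\in\Zbb^k$, write $\gamma\cdot g:=\sum_j\gamma_jg_j$.

\begin{lemma}\label{lem:smooth}
Let $G$ be abelian with $|G|\le2^B$, and let $g\in G^k$. There is an orthogonal projection $\Pi$ of rank at most $B$ with the following property. Let $i\ge1$ and $s\ge C\sqrt i\log(2k)$. Let $c\in\Rbb^k$ have any law, and given $c$ let $\gamma$ be the discrete Gaussian in \eqref{eq:dg}. Then $I(c;\gamma\cdot g\mid\Pi c)\le3\cdot2^{-i}$.
\end{lemma}

\begin{proof}
Let $\mathcal L=\{x\in\Zbb^k:x\cdot g=0\}$ and let $\Lambda$ be its dual lattice. Then $\Lambda$ contains $\Zbb^k$ with index at most $e^B$. For any sublattice $\Lambda'\subseteq\Lambda$, the lattice $\Lambda'\cap\Zbb^k$ has index at most $e^B$ in $\Lambda'$ and determinant at least $1$. Hence $\det\Lambda'\ge e^{-B}$.

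Choose a sublattice $\Lambda_0\subseteq\Lambda$ minimizing $e^{\operatorname{rank}\Lambda_0}\det\Lambda_0$, where the zero lattice has value $1$. The minimum exists because only finitely many sublattices have determinant at most $1$. The rank $r$ of $\Lambda_0$ satisfies $e^{r-B}\le1$, so $r\le B$. Let $V$ be its span and $\Pi$ the projection onto $V$. By minimality, $\Lambda_0=\Lambda\cap V$. If $r=k$ there is nothing to prove.

Put $\bar\Lambda=(\Id-\Pi)\Lambda$. A rank-$a$ sublattice $\Lambda''\subseteq\bar\Lambda$ has a preimage in $\Lambda$ of rank $r+a$ and determinant $\det\Lambda_0\det\Lambda''$. By minimality, $\det\Lambda''\ge e^{-a}$. So Proposition \ref{prop:rm} applies to $e\bar\Lambda$. Raising each term of its sum to the power $i$ gives
\[
\sum_{y\in\bar\Lambda\setminus\{0\}}e^{-\pi s^2\|y\|_2^2}\le\eta:=2^{-i}.
\]
The dual of $\bar\Lambda$ in $V^\perp$ is $\mathcal L'=\mathcal L\cap V^\perp$. By Poisson summation, for every $x_0\in\Zbb^k$,
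\[
\sum_{x\in x_0+\mathcal L'}e^{-\pi\|x-c\|_2^2/s^2}\ \in\ [1-\eta,1+\eta]\cdot\frac{s^{k-r}}{\det\mathcal L'}\,e^{-\pi\|\Pi(x_0-c)\|_2^2/s^2}.
\]
The map $x\mapsto x\cdot g$ is constant on cosets of $\mathcal L'$. Sum over the cosets and normalize. This shows that the law of $\gamma\cdot g$ given $c$ is pointwise at most $\frac{1+\eta}{1-\eta}$ times a probability law that depends only on $\Pi c$. So the mutual information is at most $\log\frac{1+\eta}{1-\eta}\le3\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:structure}}

For each $j$, let $a_j$ be the sum of $\lambda$ freshly simulated messages for item $i_j$. Let $b_j$ be the sum of $\lambda$ freshly simulated messages for item $1$. Let $\mathcal I=(i_1,\dots,i_k)$ and $\Xi=(\mathcal I,a,b)$. Put $g=a-b$, take $\Pi$ from Lemma \ref{lem:smooth}, and define $Y':=Y-\bar\gamma\cdot g$.

Since $Y=\gamma\cdot g+(\bar\gamma-\gamma)\cdot g+Y'$, the chain rule gives
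\begin{equation}\label{eq:chain}
I(z;Y\mid\Pi z,\theta,\Xi)\le I(z;\gamma\cdot g\mid\Pi z,\theta,\Xi)+H\big((\bar\gamma-\gamma)\cdot g\big)+I(\theta,z,\gamma;Y'\mid\Xi).
\end{equation}
The first term is at most $Q^{-2}/2$, by Lemma \ref{lem:smooth} with $i=3+2\log_2Q$, applied given $(\theta,\Xi)$. Gaussian tail bounds give $p_0:=\Pr\{\bar\gamma\ne\gamma\}=O(ke^{-s^2/16})$. So the second term is at most $2\sqrt{p_0}+p_0B\le Q^{-2}/2$.

For a deterministic encoder, $Y'$ is the background sum plus a constant, so the third term vanishes. It remains to bound that term for a randomized encoder.

\paragraph{Rewriting the remainder.} For each $j$, reserve $A$ blocks of $\lambda$ clients. Block $t$ holds $i_j$ if $t\le\bar\gamma_j$ and holds item $1$ otherwise. Let $\xi_{j,t}$ be the sum of its messages, and set
\[
V_{j,t}:=\begin{cases}\xi_{j,t}+b_j,&t\le\bar\gamma_j,\\ \xi_{j,t}+a_j,&t>\bar\gamma_j,\end{cases}\qquad V_t:=\sum_jV_{j,t}.
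\]
Fix $t$. Given $\mathcal I$ and any value of $\bar\gamma$, the variable $V_t$ is a sum of $2\lambda k$ independent messages: $\lambda$ for each candidate and $\lambda k$ for item $1$. So it has this same law given $\mathcal I$ alone.

Form $A$ disjoint groups, each with $n_0$ background clients and $n_0$ further clients holding item $1$. Let $\Gamma_t$ be the sum of the messages of group $t$. The $\Gamma_t$ are independent of each other and of $(\theta,z,\gamma,\Xi,(V_t)_t)$. We have $\sum_tV_{j,t}=\sum_t\xi_{j,t}-\bar\gamma_jg_j+Aa_j$, and therefore
\[
Y'=\sum_{t=1}^A(\Gamma_t+V_t)-A\sum_ja_j+Y_{\mathrm{rest}},
\]
where the sum $Y_{\mathrm{rest}}$ of the remaining clients is independent of everything else. By data processing,
\begin{align}
I(\theta,z,\gamma;Y'\mid\Xi)&\le H\big((\Gamma_t+V_t)_t\mid\Xi\big)-H\big((\Gamma_t+V_t)_t\mid\theta,z,\gamma,\Xi,(V_t)_t\big)\notag\\
&\le\sum_{t=1}^A\big[H(\Gamma_t+V_t\mid\mathcal I)-H(\Gamma_t)\big].\label{eq:leak}
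\end{align}

\paragraph{Entropy increments.} For independent group elements $\Gamma,\xi,\xi'$, data processing gives the inequality of \citep{kv}:
\begin{equation}\label{eq:kv}
H(\Gamma+\xi'+\xi)-H(\Gamma+\xi')=I(\xi;\Gamma+\xi'+\xi)\le I(\xi;\Gamma+\xi)=H(\Gamma+\xi)-H(\Gamma).
\end{equation}
Apply it given $\mathcal I$. Each bracket in \eqref{eq:leak} is then at most the sum of $H(\Gamma_t+\xi\mid\mathcal I)-H(\Gamma_t)$ over the $2\lambda k$ messages $\xi$ that make up $V_t$. Removing the conditioning on $\mathcal I$ only increases these terms.

Each candidate is marginally uniform. So unconditionally, $\xi$ has the same law as $n_0$ of the summands of $\Gamma_t$. Add those summands to $0$ one at a time. The $n_0$ entropy increments total at most $\log|G|\le B$. By \eqref{eq:kv}, each is at least $H(\Gamma_t+\xi)-H(\Gamma_t)$. Hence $H(\Gamma_t+\xi)-H(\Gamma_t)\le B/n_0$, and \eqref{eq:leak} is at most $2A\lambda kB/n_0$. \qed

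\subsection{Proof of Theorem \ref{thm:lower}}

Call a dataset \emph{admissible} if $\sum_{j\ge2}U_j^2\le Q$. Admissible datasets have hardness at most $T$. Note that $Q=B\tau^2$.

\paragraph{Part (c).} Let $\lambda=\lfloor\tau/\sqrt2\rfloor$ and suppose $\lambda\ge1$. In the first round, give each of $B+1$ items other than item $1$ a count of $0$ or $\lambda$. All other clients hold item $1$. These $2^{B+1}$ datasets are admissible, and only $Y_1$ depends on the choice. So a uniformly random choice is identified with probability at most $1/2$, which forces $\alpha\ge\lambda/2$.

Next take two datasets on the items $\{1,2\}$ whose counts differ by $\lceil1/(2\eps)\rceil$, obtained from each other by changing that many clients. Both have hardness $0$. By group privacy, their output laws are $(1.5,0.07)$-close. Since $0.95>0.05e^{1.5}+0.07$, we get $\alpha\ge1/(4\eps)$. The two bounds imply (c).

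We prove (a) and (b) together. Steps 1--5 treat symmetric protocols. They use only that $\delta\le\eps^2/10$, that $n\ge Q$ and $d\ge Q+1$, and that on admissible datasets all items $j\ge2$ are estimated within $\alpha$ with probability at least $0.94$.

\paragraph{Step 1: parameters.} Let $s=\lceil C\log^2(2+Q)\rceil$ and $A=2s^2$. Set
\[
M_0=\min\{M,(\tau/\eps)^{2/3}\}\ \text{in (a)},\qquad M_0=\min\{M,(\tau^3\eps)^{2/5}\}\ \text{in (b)},\qquad X=(\tau\sqrt{M_0}/\eps)^{1/2}.
\]
Then $X=\Xlin(\tau)$ in (a). In (b), $X=\Xpub(\tau)$ and $XM_0\le\tau^2$.

If $X<A^4(\tau+1/\eps)$, the claim follows from (c), so assume otherwise. Then
\[
\sqrt{M_0}=X^2\eps/\tau\ge\max\{A^8,X\eps\},\qquad M_0\le X\le\tau^2.
\]
To check the second chain in (a), note that $X^2\ge M_0^{3/2}M_0^{1/2}$ and $X^3\le\tau^2/\eps^2\le\tau^2X^2$. In (b), use $XM_0\le\tau^2\le X^2$ and $M_0\ge1$. In particular $A^4$, $1/\eps$, $M_0$ and $B$ are all at most $Q$. Define
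\[
M'=\Big\lfloor\frac{M_0}{A^4}\Big\rfloor,\quad\lambda=\Big\lfloor\frac X{M_0}\Big\rfloor,\quad E=M'\lambda,\quad k=\Big\lfloor\frac Q{A^3M'\lambda^2}\Big\rfloor,\quad n_0=\Big\lfloor\frac Q{A^2M'}\Big\rfloor.
\]
Using $\tau^2M_0=X^4\eps^2$, we see that all four floors are positive and
\begin{equation}\label{eq:params}
M'\ge A^{12},\qquad\frac X{4A^4}\le E\le\frac X{A^4},\qquad k\ge\frac{AB(X\eps)^2}2,\qquad A\lambda\eps\le\frac A{\sqrt{M_0}}\le1.
\end{equation}
Also $A(k\lambda+2n_0)\le Q$. We assume $\alpha\le E$ and derive a contradiction. This proves the claim because $A^4=O(\log^{16}(2+Q))$.

\paragraph{Step 2: the input.} The first $M'$ rounds are planted rounds. They share the candidates and $\theta$, and have independent $z_m$, conditionally independent $\gamma_m$, and independent backgrounds. In later rounds all clients hold item $1$.

The background count vector of a round has expected squared norm at most $An_0+(An_0)^2/(d-1)\le2An_0$. Therefore
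\[
\Ex\sum_{j\ge2}U_j^2\le2M'(kA^2\lambda^2+2An_0)\le6Q/A.
\]
So the dataset is admissible with probability at least $0.99$. All candidates are then estimated within $E$ with overall probability at least $0.9$.

For each value of $R$, apply Theorem \ref{thm:structure} to each planted round, obtaining projections $\Pi_m$. Let $\Xi$ now collect $R$ and the side information of all planted rounds, and let $Z=(\Xi,\hat u)$. Each $\Pi_m$ is a function of $Z$, and $\Xi$ is independent of $(\theta,(z_m)_m)$.

\paragraph{Step 3: accuracy reveals $\theta$.} Put $\hat\theta_j=(\hat u_{i_j}/E-s^2)/s$. On the success event,
\[
|\hat\theta_j-\theta_j|\le e_j:=\frac1s+\bigg|\frac1{M'}\sum_{m\le M'}\Big(z_{m,j}+\frac{\gamma_{m,j}-c_{m,j}}s+\frac{\bar\gamma_{m,j}-\gamma_{m,j}}s\Big)\bigg|+\frac{o_j}{sE},
\]
where $o_j$ is the number of background clients holding $i_j$. We have $\Ex o_j\le M'\le E$ and $\Ex|\bar\gamma_{m,j}-\gamma_{m,j}|\le1$.

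Given the centers, the variables $\gamma_{m,j}-c_{m,j}$ are independent with variance $O(s^2)$. Their means are at most $1$ in absolute value, because the mean of a discrete Gaussian is increasing in its center and equals the center at integers. Hence $\Ex e_j=O(1/s+1/\sqrt{M'})\le0.03$.

On the success event, $\hat\theta_j$ can have the wrong sign only if $|\theta_j|\le e_j$. Applying Cauchy--Schwarz on the failure event gives
\[
\Ex[\theta_j\,\mathrm{sign}(\hat\theta_j)]\ge\sqrt{2/\pi}-2\sqrt{0.1}-0.06\ge0.1.
\]
Since $\hat\theta_j$ is a function of $Z$, we conclude that
\begin{equation}\label{eq:acc}
\Ex\|\Ex[\theta\mid Z]\|_2^2\ge k/100.
\end{equation}

\paragraph{Step 4: privacy hides each $z_m$.} Fix $m$ and $j$. Let $P_w$ be the law of $Z$ given $z_{m,j}=w$, and let $P$ be its unconditional law. Changing $w$ affects only $\bar\gamma_{m,j}$, and hence at most $A\lambda$ clients. Given the candidates, $Z$ is a data-independent post-processing of $(R,\hat u)$. This is where we use that the hashes are public.

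By group privacy and mixing, $P_w$ and $P$ are $(\eps_1,\delta_1)$-close, with $\eps_1=A\lambda\eps\le1$ and $\delta_1=eA\lambda\delta\le\eps_1^2$. All $P_w$ are mixtures of the same $A+1$ laws with positive weights, so the density $f_w=dP_w/dP$ exists.

Write $\Ex_w$ for expectation over $w\sim\Ncal(0,1)$, so that $\Ex_wf_w=1$. Let $D(Z)=\Ex_w(f_w(Z)-e^{\eps_1})_+$. Then $0\le D\le1$ and $\Ex D\le\delta_1$. The truncation $\bar z=z_{m,j}\mathbf 1\{|z_{m,j}|\le s\}$ has mean zero, so Bayes' rule gives
\[
|\Ex[\bar z\mid Z]|\le s\,\Ex_w|f_w(Z)-1|=2s\,\Ex_w(f_w(Z)-1)_+\le2s\big(e^{\eps_1}-1+D(Z)\big).
\]
The second moment of the right side is $O(s^2\eps_1^2)$. The truncated part has second moment $O(e^{-s^2/4})\le Q^{-2}\le\eps_1^2$. Summing over $j$,
\begin{equation}\label{eq:priv}
\Ex\|\Ex[z_m\mid Z]\|_2^2=O\big(k(sA\lambda\eps)^2\big).
\end{equation}

\paragraph{Step 5: the contradiction.} The Gaussian vector $\theta-\sum_mz_m$ is uncorrelated with every $\theta+z_m$, and so is independent of them jointly. The view $Z$ is generated from these vectors and independent randomness. Hence $\Ex[\theta\mid Z]=\sum_m\Ex[z_m\mid Z]$. Since the $\Pi_m$ are functions of $Z$,
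\begin{equation}\label{eq:split}
\Ex\|\Ex[\theta\mid Z]\|_2^2=\sum_{m\le M'}\Ex\big\langle\Pi_m\theta,\Ex[z_m\mid Z]\big\rangle+\Ex\Big\langle\theta,\Ex\Big[\sum_{m\le M'}(\Id-\Pi_m)z_m\,\Big|\,Z\Big]\Big\rangle.
\end{equation}
Because $\theta$ is independent of $\Pi_m$, we have $\Ex\|\Pi_m\theta\|_2^2\le B$. By Cauchy--Schwarz, \eqref{eq:priv} and \eqref{eq:params}, the first term is
\[
O\big(sA\,\eps E\sqrt{Bk}\big)=O(k/A^3).
\]

For the second term, let $\rho$ be the bound of Theorem \ref{thm:structure}, and put $r_m=\Ex[(\Id-\Pi_m)z_m\mid Y_m,\theta,\Xi]$. Given $(\Pi_mz_m,\theta,\Xi)$, the vector $(\Id-\Pi_m)z_m$ is standard Gaussian on $\ker\Pi_m$. Any law with mean $\mu$ has divergence at least $\|\mu\|_2^2/2$ from the standard Gaussian. So Theorem \ref{thm:structure} and Jensen's inequality give $\Ex\|r_m\|_2^2\le2\rho$. The simulated messages of other rounds do not affect this bound, since they are independent of round $m$ given $R$ and the candidates.

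Given $(\theta,\Xi)$, the pairs $(z_m,Y_m)$ are independent. So the $r_m$ are conditionally independent with mean zero. The output $\hat u$ is computed from $R$, the sums and the server's coins. By the tower property, the inner conditional expectation in the second term of \eqref{eq:split} equals $\Ex[\sum_mr_m\mid Z]$. That term is therefore at most
\[
\sqrt k\,\Big(\sum_m\Ex\|r_m\|_2^2\Big)^{1/2}\le k\sqrt{2M'\rho/k}.
\]
In (a), $M'\rho/k\le1/Q\le A^{-4}$. In (b), the ratio $M'\rho/k$ has the additional term
\[
\frac{2AEB}{n_0}\le\frac{4A^3EM'}{\tau^2}\le\frac{4XM_0}{A^5\tau^2}\le\frac4{A^5}.
\]
In both cases \eqref{eq:split} is $O(k/A^2)$. This contradicts \eqref{eq:acc} when the constant in $s$ is large enough.

\paragraph{Step 6: client-dependent encoders.} Finally, consider an arbitrary protocol in (b) with $n\ge CQ^8$, and keep the parameters of Step 1. We construct a symmetric protocol with $n'=\lceil Q\rceil$ clients in each of $M'$ rounds, with the same $R$ and the same groups. A client of round $m$ holding $x$ draws a uniform $t\in[n]$ and fresh coins $\omega$, and sends
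\[
\enc_{m,t}(x;R,\omega)-\enc_{m,t}(1;R,\omega).
\]
Let $Y_m^0$ be the original sum when all $n$ clients hold item $1$. The server adds an independent copy of $Y_m^0$ to the sum of round $m$, simulates the later rounds on item $1$, and runs the original decoder.

Compare this with the original protocol when the $n'$ items of each round are placed at uniformly random distinct positions and all other clients hold item $1$. There the sum is $Y_m^0$ plus the same differences, computed from the positions and coins of the selected clients.

Fix $R$. Split a random ordering of $[n]$ into $\lfloor n/n'\rfloor$ groups of size $n'$. Given the ordering, the groups have independent coins, so their mutual informations with $Y_m^0$ add up to at most $B$. By symmetry, the selected positions and coins have mutual information at most $B/\lfloor n/n'\rfloor$ with $Y_m^0$. By Pinsker's inequality, making $Y_m^0$ independent of them costs at most $\sqrt{n'B/n}$ in total variation. Drawing the positions with replacement costs at most $n'^2/n$.

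So on every dataset, the two laws of $(R,\hat u)$ are within total variation distance
\[
M'\big(\sqrt{n'B/n}+n'^2/n\big)\le Q^{-2}/1000\le\eps^2/1000.
\]
The symmetric protocol is therefore $(\eps,\eps^2/10)$-private with public hashes. On admissible datasets it estimates all items $j\ge2$ within $\alpha$ with probability at least $0.94$. Steps 1--5 apply to it, which completes the proof. \qed

\end{document}
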